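# Strong large deviations for the L¹ error of kernel density estimators: an isoperimetric correction, and exact asymptotics on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract** The probability that the $L^1$ error of a kernel density estimator exceeds a fixed level decays exponentially in the sample size $n$, at a rate that depends neither on the density nor on the kernel. We find the next term of the exponent in every dimension $d$. It equals $-\gamma nh$, where $h$ is the bandwidth and $\gamma$ is the value of a weighted anisotropic isoperimetric problem, whose solutions describe the estimator given a large error. We assume that the kernel is a symmetric, Riemann integrable, compactly supported density, that the sampled density is continuous with integrable gradient and connected positivity set, and that $nh^d/\log n\to\infty$, together with a tail condition. For smooth positive densities on the circle, under further mild conditions on the kernel and the bandwidth, we obtain the probability up to a factor $1+o(1)$. The prefactor has order $1/h$ for the uniform density, and order $n^{-1/2}h^{1/2-2m}$ for a nondegenerate isoperimetric set made of $m$ arcs. For positive densities on the torus, the correction has the opposite sign when $nh^d=o(\log n)$.

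**Keywords** Large deviations · Bahadur–Rao theorem · Kernel density estimator · Total variation · Isoperimetric problem

## 1 Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with common density $f$. Given a probability density $K$ and a bandwidth $h=h_n$ with $h\to0$ and $nh^d\to\infty$, consider the kernel estimator and its total variation error,

$$\hat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad Z_n=\frac12\int|\hat f_n-f|.$$

Devroye (1983) showed that $\mathbb P(Z_n\ge a)$ is exponentially small for every $f$. The rate was found by Louani (2000); see also Lei et al. (2003). For $0<a<1$,

$$\lim_{n\to\infty}\frac1n\log\mathbb P(Z_n\ge a)=-I(a),\tag{1}$$

where $I(a)$ is the least Kullback–Leibler divergence between two laws at total variation distance $a$. This limit retains no information on the density, the kernel, the bandwidth or the dimension.

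A strong large deviation theorem describes the probability itself. For a nonlattice sample mean, Bahadur and Rao (1960) obtained an equivalent of the form

$$C(a)\,n^{-1/2}e^{-nI(a)},\tag{2}$$

with the corresponding rate function $I$. Chaganty and Sethuraman (1993) and Joutard (2013) gave conditions for such a formula to hold for a general sequence of statistics. Joutard (2006, 2013) treated $\hat f_n(x)$ at a fixed point $x$. For the $L^1$ error, a central limit theorem (Giné et al. 2003) and a moderate deviation principle (Gao 2008) are available, and Beirlant et al. (2001) proved (1) for histograms. We know of no refinement of (1) for the kernel estimator at a fixed level.

The difficulty is that the variational problem behind (1) has too many solutions. One may take any Borel set $A$ of a certain probability $p$, multiply $f$ by one constant on $A$, and by another off $A$. The minimizers therefore form an infinite-dimensional family that is not compact in $L^1$, and the usual Laplace method does not apply.

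We show that smoothing selects among these sets through their boundaries. Theorem 1 concerns a symmetric, compactly supported kernel and a continuous density with integrable gradient. Under the regularity, tail and bandwidth conditions of Sect. 2.1, it states that

$$\log\mathbb P(Z_n\ge a)=-nI(a)-\gamma\,nh+o(nh).\tag{3}$$

Here $\gamma>0$ is the least perimeter of a set of probability $p$, the perimeter being weighted by $f$ and measured in an explicit norm built from $K$. In particular, (2) fails for $Z_n$. For Gaussian data, $\gamma$ is explicit, and a large error occurs through an excess of observations in a half-space.

Theorem 2 gives an exact equivalent for every positive $C^3$ density on the circle. It requires a continuous, piecewise smooth kernel that is positive inside its supporting interval, and $(\log n)/n\ll h\ll1/\log n$. For instance, if $f$ is uniform and also $nh^2\to0$, then

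$$\mathbb P(Z_n\ge a)=\frac{C(a,K)}{h}\,e^{-nI(a)-\gamma nh}\,[1+o(1)]$$

with an explicit constant. Theorem 3 shows that, for a positive density on the torus, (3) is false when $nh^d=o(\log n)$. We do not treat the window $nh^d\asymp\log n$, and we do not obtain the prefactor on the line or in dimension $d\ge2$.

The proofs borrow from several sources. After Poissonization, which is standard for $Z_n$ (Giné et al. 2003), the tilted sample resembles a system with Kac interactions at phase coexistence. Our coarse graining follows the strategy used for such systems (Alberti et al. 1996; Bodineau et al. 2000). The passage from a nonlocal energy to a perimeter is a result of a familiar type (Alberti and Bellettini 1998; Chambolle et al. 2010; Lussardi and Magni 2013). We prove the version we need by a continuous form of the greedy bound of Edmonds (1970). The prefactor comes from combining the counting formula of Kac (1943) with an exponential tilt, in the spirit of Rabinowitz and Siegmund (1997).

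Section 2 contains the assumptions, the theorems and four examples. The lemmas are in Sect. 3, and the theorems are proved in Sect. 4.

## 2 Main results

### 2.1 Notation and assumptions

The sample space $\Omega$ is either $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. On the torus, $K_h=h^{-d}K(\cdot/h)$ is periodized. We write $\mu$ for the law with density $f$, and fix $a\in(0,1)$.

For $t>0$ and $r\in[0,1]$, put $F(t,r)=\log\{1+(e^t-1)r\}-tr$ and

$$\varphi(t)=\max_rF(t,r)=\log\frac{e^t-1}{t}-1+\frac{t}{e^t-1}.$$

The derivative $\varphi'$ increases from $0$ to $1$. Let $\tau$ solve $\varphi'(\tau)=a$, so that $I(a)=\tau a-\varphi(\tau)$, and set

$$\rho=\frac{\tau}{e^\tau-1},\qquad p=\frac{1-\rho}{\tau},\qquad q=\rho e^\tau p=p+a.$$

Then $\rho<1<\rho e^\tau$. The number $p$ maximizes $F(\tau,\cdot)$, and it decreases from $1/2$ to $0$ as $a$ increases. For a set $A$ with $\mu(A)=p$, the function

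$$g_A=\rho\,e^{\tau\mathbb I_A}f$$

is a density at total variation distance $a$ from $f$, with divergence $I(a)$.

Define

$$W_t(u)=tu-t\,\frac{e^{tu}-1}{e^t-1},\quad 0\le u\le1,\qquad W=W_\tau.$$

The function $W$ is strictly concave and vanishes at $0$ and $1$. If $\zeta$ has density $K$, let

$$\sigma(e)=\int_{\mathbb R}W\big(\mathbb P(\zeta\cdot e>t)\big)\,\mathrm dt,\qquad e\in\mathbb R^d.\tag{4}$$

Our assumptions are the following.

(A.1) $K$ is a bounded, almost everywhere continuous probability density that vanishes outside $[-1,1]^d$, and $K(-z)=K(z)$.

(A.2) $f$ is continuous, its weak gradient is integrable, and $U=\{f>0\}$ is connected.

(A.3) $h\to0$, and there are connected Borel sets $D_n\subset\Omega$ such that

$$\mu(\Omega\setminus D_n)=o(h),\qquad \frac{nh^d}{\log n}\inf_{D_n}f\to\infty,$$

and $f(x+hz)/f(x)\to1$ uniformly for $x\in D_n$ and $z$ in bounded sets.

Under (A.1), $\sigma$ is a norm (Lemma 1). Assumption (A.2) makes the bias $o(h)$ in $L^1$. Assumption (A.3) limits the region where observations are sparse. It implies $nh^d/\log n\to\infty$. For a positive density on the torus it reduces to this condition and $h\to0$.

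If $A$ has locally finite perimeter in $U$, with reduced boundary $\partial^*A$ and inner normal $\nu_A$, put

$$\operatorname{Per}(A)=\int_{U\cap\partial^*A}\sigma(\nu_A)\,f\,\mathrm d\mathcal H^{d-1}.$$

Otherwise put $\operatorname{Per}(A)=\infty$. Let

$$\gamma=\inf\{\operatorname{Per}(A):\mu(A)=p\}.\tag{5}$$

We write $A_n\to A$ if $\mu(A_n\triangle A)\to0$. By the compactness and semicontinuity theorems for sets of finite perimeter (Ambrosio et al. 2000), the sublevel sets of $\operatorname{Per}$ are compact for this convergence. Hence the infimum in (5) is attained, and $0<\gamma<\infty$ because $U$ is connected. The minimizers are called *optimal sets*.

Finally, for a Borel set $A$, define

$$u_A=K_h*\mathbb I_A,\qquad \Lambda_A(t)=\log\int e^{tu_A}f-t\mu(A),\qquad I_h(A)=\sup_t\{ta-\Lambda_A(t)\}.$$

Thus $I_h(A)$ is the Cramér rate, at level $a$, of the sample mean $\int_A(\hat f_n-f)$.

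### 2.2 Asymptotic expansions

The first theorem holds in any dimension.

**Theorem 1** *Let* (A.1)–(A.3) *hold. Then*

$$\mathbb P(Z_n\ge a)=\exp\{-nI(a)-\gamma nh+o(nh)\}.$$

*Moreover, conditionally on $Z_n\ge a$, the estimator $\hat f_n$ satisfies a large deviation principle in $L^1(\Omega)$ with speed $nh$. Its rate function is good. It equals $\operatorname{Per}(A)-\gamma$ at $g_A$ when $\mu(A)=p$, and it is infinite at all other points.*

In particular, given a large error, $\hat f_n$ is close to $g_A$ for some optimal $A$, except with probability $e^{-cnh}$.

For the exact equivalent we work on the circle.

(A.4) $\Omega=\mathbb T^1$, and $f$ is positive and of class $C^3$. The kernel satisfies (A.1), is continuous on $\mathbb R$, piecewise $C^1$ with bounded derivative, and positive on $(-1,1)$. Also $nh/\log n\to\infty$ and $h\log n\to0$.

This implies (A.1)–(A.3), and it allows the Epanechnikov, triangular and biweight kernels. Let $\bar K$ be the distribution function of $K$, and put

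$$s(t)=\int W_t(\bar K(z))\,\mathrm dz,\qquad s=s(\tau),\qquad v=\rho\int K(z)^2e^{\tau\bar K(z)}\,\mathrm dz.$$

Let $\mathcal X_m$ be the family of unions of $m$ disjoint closed arcs of positive length. The endpoints $y_1,\dots,y_{2m}$ of $y\in\mathcal X_m$ serve as local coordinates, and $\mathrm dy$ is Lebesgue measure in these coordinates, each set being counted once. We put $e_j=1$ at a left endpoint and $e_j=-1$ at a right endpoint. Then $\operatorname{Per}(y)=s\sum_jf(y_j)$.

The optimal sets form a compact subset $\mathcal O$ of the disjoint union of the $\mathcal X_m$. Indeed, $m$ is bounded because $f$ is bounded below. Also, two endpoints cannot merge along a sequence of optimal sets, since the limit would have mass $p$ and a smaller perimeter. For small $\delta>0$, let $\mathcal O_\delta$ consist of the sets obtained from an optimal set by moving each endpoint by at most $\delta$.

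**Theorem 2** *Let* (A.4) *hold. For every sufficiently small $\delta>0$,*

$$\mathbb P(Z_n\ge a)=\frac{1+o(1)}{\tau\sqrt{2\pi nq(1-q)}}\sum_m\Big(\frac{\tau^2vn}{2\pi h}\Big)^m\int_{\mathcal O_\delta\cap\mathcal X_m}e^{-nI_h(y)}\prod_{j=1}^{2m}\sqrt{f(y_j)}\;\mathrm dy.\tag{6}$$

The sum is finite, and the optimal sets need not be unique or nondegenerate. The integrals are ordinary Laplace integrals. To see this, note that for $y\in\mathcal O_\delta$ and small $h$,

$$\Lambda_y(t)=\log\Big[1+(e^t-1)\mu(y)+h\sum_j\int_{-1}^1\big(e^{t\bar K(z)}-e^{t\mathbb I_{\{z>0\}}}\big)f(y_j+e_jhz)\,\mathrm dz\Big]-t\mu(y).\tag{7}$$

This expression is $C^3$ in $(y,h)$, including at $h=0$, and so are its derivatives in $t$. The implicit function theorem gives

$$I_h(y)=G(\mu(y))+hB(y,h),\qquad G(r)=\sup_t\{ta-F(t,r)\},\tag{8}$$

where $B$ is $C^2$. Differentiating (7) at $h=0$ shows that $B(y,0)=\operatorname{Per}(y)$ when $\mu(y)=p$. At $(\tau,p)$ we have $F_r=0$, $F_{rr}=-\tau^2$ and $F_{tt}=q(1-q)$. Since $\varphi''=F_{tt}-F_{tr}^2/F_{rr}$ and $G''=-F_{rr}+F_{tr}^2/F_{tt}$, it follows that

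$$G(p)=I(a),\qquad G'(p)=0,\qquad q(1-q)\,G''(p)=\tau^2\varphi''(\tau)>0.\tag{9}$$

The last theorem shows that the logarithmic bandwidth condition has the right order.

**Theorem 3** *Let* (A.1) *hold, let $f$ be continuous and positive on $\mathbb T^d$, and suppose that $nh^d=o(\log n)$. Then, for every $\beta>0$ and all large $n$,*

$$\log\mathbb P(Z_n\ge a)\ge-nI(a)+n^{1-\beta}.$$

### 2.3 Examples

*Example 1. Gaussian observations.* Let $\Phi$ be the standard normal distribution function.

**Corollary 1** *Let $f$ be the $\mathcal N(0,\Sigma)$ density on $\mathbb R^d$. Assume* (A.1), *$h\to0$, and $nh^{d+1+\varepsilon}\to\infty$ for some $\varepsilon>0$. Then Theorem 1 holds with*

$$\gamma=\Phi'\big(\Phi^{-1}(p)\big)\min_{e\ne0}\frac{\sigma(e)}{\sqrt{e^\top\Sigma e}}.$$

*The optimal sets are the half-spaces of probability $p$ whose normal attains this minimum.*

*Proof* Assumption (A.3) holds with $D_n=\{x:x^\top\Sigma^{-1}x\le(2+\varepsilon)\log(1/h)\}$. The integral of $(\nu_A^\top\Sigma\nu_A)^{1/2}f$ over $\partial^*A$ is the standard Gaussian perimeter of $\Sigma^{-1/2}A$. When $\mu(A)=p$, it is at least $\Phi'(\Phi^{-1}(p))$ (Borell 1975), with equality exactly for half-spaces (Carlen and Kerce 2001). □

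*Example 2. The flat torus.* Here the shape of the error changes abruptly with the level.

**Corollary 2** *Let $f=1$ on $\mathbb T^2$, and let $K$ be radial and satisfy* (A.1), *so that $\sigma(e)=\sigma_0|e|$ for a constant $\sigma_0$. If $h\to0$ and $nh^2/\log n\to\infty$, then Theorem 1 holds with $\gamma=2\sigma_0\min(\sqrt{\pi p},1)$. The optimal sets are strips if $p>1/\pi$ and discs if $p<1/\pi$.*

*Proof* On the square torus, a region of least perimeter among those of a given area below $1/2$ is a disc or a strip parallel to a side (Howards et al. 1999). These have boundary lengths $2\sqrt{\pi p}$ and $2$. □

*Example 3. The uniform law on the circle.* In this case $Z_n$ is the statistic of the $L^1$ test of uniformity.

**Corollary 3** *Let* (A.4) *hold with $f=1$, and let $\tau_h$ be the solution near $\tau$ of $\varphi'(t)-2hs'(t)=a$. Then*

$$\mathbb P(Z_n\ge a)=\frac{v}{2\pi h\sqrt{\varphi''(\tau)}}\exp\big\{-n[\tau_ha-\varphi(\tau_h)+2hs(\tau_h)]\big\}\,[1+o(1)].\tag{10}$$

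*The bracket in the exponent equals $I(a)+2sh+2h^2s'(\tau)^2/\varphi''(\tau)+O(h^3)$.*

*Proof* The optimal sets are the arcs of length $p$. For an arc $y$ of length $r$, formula (7) reads

$$\Lambda_y(t)=F\big(t,r-2hs(t)/t\big)-2hs(t).$$

Its stationary value in $r$ is $\varphi(t)-2hs(t)$. The minimum of $I_h$ over $\mathcal O_\delta$ is therefore the bracket in (10). Integration over the position of the arc gives a factor $1$. By (8), Laplace's method in $r$ gives a factor $\{2\pi/(nG''(p))\}^{1/2}$. Inserting these in (6) and using (9) yields (10). The last statement is Taylor's formula. □

*Example 4. Nondegenerate densities on the circle.* For $y\in\mathcal X_m$, put

$$\lambda_j=\frac{(\log f)''(y_j)}{f(y_j)},\qquad \Delta(y)=\sum_{j=1}^{2m}\prod_{i\ne j}\lambda_i.$$

**Corollary 4** *Let* (A.4) *hold, and suppose that $\Delta(y)\ne0$ for all $y\in\mathcal O$. Then $\mathcal O$ is finite and*

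$$\mathbb P(Z_n\ge a)=[1+o(1)]\sum_{y\in\mathcal O}\frac1{\tau^2}\Big(\frac{\tau^2v}{sh^2}\Big)^{m(y)}\Big(\frac{sh}{2\pi n\,\varphi''(\tau)\,\Delta(y)\prod_jf(y_j)}\Big)^{1/2}e^{-nI_h^*(y)}.\tag{11}$$

*Here $m(y)$ is the number of arcs of $y$, and $I_h^*(y)=I(a)+\gamma h+O(h^2)$ is the minimum of $I_h$ near $y$.*

*Proof* Near an optimal set, use the quantile coordinates $\theta_j=\int^{y_j}f$. The mass $r=\mu(y)$ equals $-\sum e_j\theta_j$ up to a constant. Hence $(r,\theta_2,\dots,\theta_{2m})$ are also coordinates, with Jacobian of modulus one.

The second derivative of $f(y_j)$ in $\theta_j$ is $\lambda_j$. At fixed $r$, the Hessian of $\sum_jf(y_j)$ is thus $(\lambda_i\mathbb I_{\{i=j\}}+\lambda_1e_ie_j)_{i,j\ge2}$, whose determinant is $\Delta(y)$. It is positive semidefinite by optimality, hence positive definite. So the optimal sets are isolated, and $\mathcal O$ is finite.

By (8), $I_h$ is uniformly strictly convex near $y$ in the variables $(r,\sqrt h\,\theta_2,\dots,\sqrt h\,\theta_{2m})$, and the mixed derivatives involving $r$ are $O(\sqrt h)$. Its minimum is $I(a)+\gamma h+O(h^2)$, attained at a point tending to $y$. Since $nh\to\infty$, the part of the integral in (6) near $y$ is equivalent to

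$$\Big(\frac{2\pi}{nG''(p)}\Big)^{1/2}\Big(\frac{2\pi}{nhs}\Big)^{m-1/2}\Big(\Delta(y)\prod_jf(y_j)\Big)^{-1/2}e^{-nI_h^*(y)}.$$

Now apply (9). □

## 3 Lemmas

Throughout this section (A.1)–(A.3) hold. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the set $A$, and estimates are meant for large $n$. Powers of $n$ are $e^{o(nh)}$. The main object is the energy

$$\mathcal E(A)=\int W(u_A)\,f.$$

Since $K$ has mean zero and $\nabla f$ is integrable,

$$\sup_A\Big|\int u_Af-\mu(A)\Big|\le\|K_h*f-f\|_1=o(h).\tag{12}$$

We have $\rho e^{\tau u}=\rho+\tau u-W(u)$ and $\rho+\tau p=1$. Hence, uniformly in $A$,

$$\rho\int e^{\tau u_A}f=1+\tau(\mu(A)-p)-\mathcal E(A)+o(h).\tag{13}$$

For a unit vector $e$, define

$$Q_e(z)=\mathbb P(\zeta\cdot e>z\cdot e),\qquad L_e=K\,W'(Q_e),\qquad m_e=\int zL_e(z)\,\mathrm dz.$$

The variable $Q_e(\zeta)$ is uniform on $(0,1)$, so $\int L_e=W(1)-W(0)=0$. The first lemma expresses the optimality of flat boundaries.

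**Lemma 1** *For every measurable $\psi:\mathbb R^d\to[0,1]$,*

$$W\Big(\int\psi K\Big)\ge\int\psi L_e.\tag{14}$$

*Equality holds if and only if $\psi$ agrees, almost everywhere on $\{K>0\}$, with the indicator of a half-space $\{z\cdot e>t\}$. Moreover, $\sigma(e')=\sup_em_e\cdot e'$, and $\sigma$ is a norm.*

*Proof* Put $u=\int\psi K$ and $\psi_0=\mathbb I_{\{Q_e<u\}}$. Then $\int\psi_0K=u$ and $\int\psi_0L_e=W(u)$, so

$$W(u)-\int\psi L_e=\int(\psi_0-\psi)\,\{W'(Q_e)-W'(u)\}\,K.$$

As $W'$ is strictly decreasing, the integrand is nonnegative, and it vanishes almost everywhere exactly when $\psi=\psi_0$ almost everywhere on $\{K>0\}$.

Apply (14) to $\psi=\mathbb I_{\{z\cdot e'>t\}}$ and integrate over $t$ in a large interval. Since $\int L_e=0$, this gives $\sigma(e')\ge m_e\cdot e'$, with equality for $e=e'/|e'|$. Thus $\sigma$ is convex and positively homogeneous. By (4), it is even and positive off the origin. □

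For $\chi\in C_c^2(U)$, a change of variables and Taylor's formula give, uniformly in $A$,

$$\int\chi(x)\int\mathbb I_A(x+hz)L_e(z)\,\mathrm dz\,\mathrm dx=-h\int_Am_e\cdot\nabla\chi+O(h^2).\tag{15}$$

**Lemma 2**

(i) *If $\mathcal E(A_n)=O(h)$, then along a subsequence $A_n\to A$ and $\operatorname{Per}(A)\le\liminf\mathcal E(A_n)/h$.*

(ii) *If $A$ has smooth boundary and compact closure in $U$, then $\mathcal E(A)/h\to\operatorname{Per}(A)$.*

(iii) *If $\mu(A)=p$ and $\operatorname{Per}(A)<\infty$, there are sets $A^j\to A$ as in* (ii), *with $\mu(A^j)=p$ and $\limsup_j\operatorname{Per}(A^j)\le\operatorname{Per}(A)$.*

*Proof* (i) We have $W(u)\ge cu(1-u)$ and

$$2u_A(x)(1-u_A(x))=\iint|\mathbb I_A(x+hz)-\mathbb I_A(x+hz')|\,K(z)K(z')\,\mathrm dz\,\mathrm dz'.$$

By (A.1), $K$ is bounded below on some ball, of radius $2r$ say. For each compact $V\subset U$, it follows that

$$\int_{|z|\le r}\int_V|\mathbb I_{A_n}(x+hz)-\mathbb I_{A_n}(x)|\,\mathrm dx\,\mathrm dz=O(h).$$

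Convolve $\mathbb I_{A_n}$ with a smooth mollifier of radius $rh$. The result is within $O(h)$ of $\mathbb I_{A_n}$ in $L^1(V)$, and its gradient is bounded in $L^1(V)$. By Rellich's theorem and a diagonal argument, a subsequence converges to a set $A$ of locally finite perimeter in $U$.

Take finitely many unit vectors $e^j$ and nonnegative $\chi_j\in C_c^2(U)$ with $\sum\chi_j\le f$. By (14) and (15),

$$\liminf\frac{\mathcal E(A_n)}h\ge-\sum_j\int_Am_{e^j}\cdot\nabla\chi_j=\sum_j\int_{\partial^*A}\chi_j\,m_{e^j}\cdot\nu_A\,\mathrm d\mathcal H^{d-1}.$$

By Lemma 1, the supremum of the right side over all such families is $\operatorname{Per}(A)$.

(ii) For $x\in\partial A$ we have $u_A(x-ht\nu_A(x))\to\mathbb P(\zeta\cdot\nu_A(x)>t)$. Also $W(u_A)$ vanishes at distance more than $Ch$ from $\partial A$. Integrate in tubular coordinates.

(iii) On $\mathbb R^d$, the integrability of $f$ gives balls of arbitrarily large radius whose $\operatorname{Per}$ is arbitrarily small. By the coarea formula and the integrability of $\nabla f$, we have $\liminf_{t\downarrow0}\operatorname{Per}(\{f>t\})=0$. Intersecting $A$ with such sets makes it relatively compact in $U$, at an arbitrarily small cost in mass and perimeter.

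The resulting set is a limit of smooth level sets of its mollifications, with convergence of the Euclidean perimeter. By Reshetnyak's continuity theorem, $\operatorname{Per}$ converges too (Ambrosio et al. 2000, Theorems 3.42 and 2.39). We thus obtain sets $\tilde A^j$ with all the required properties except the exact mass.

Since $U$ is connected and $0<p<1$, there is a smooth vector field, compactly supported in $U$, whose flow $\Theta_t$ satisfies $\frac{\mathrm d}{\mathrm dt}\mu(\Theta_tA)\ne0$ at $t=0$. By the intermediate value theorem, $\mu(\Theta_{t_j}\tilde A^j)=p$ for some $t_j\to0$. This deformation multiplies the perimeter by $1+o(1)$. □

We now introduce the Poisson model. For a finite configuration $(X_i)$ with $N$ points, put

$$\xi=\sum_iK_h(\cdot-X_i)-nf,\qquad T(A)=\int_A\xi=\sum_iu_A(X_i)-n\mu(A),\qquad M=\int\xi_+=\max_AT(A).$$

When $N=n$, we have $M=nZ_n$. Let $\mathbb P_A$ be the law of the Poisson process with intensity $n\rho e^{\tau u_A}f$. The likelihood ratio formula for Poisson processes and (13) give, uniformly in $A$,

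$$e^{\tau T(A)}\,\mathrm d\mathbb P_\emptyset=e^{-n\mathcal E(A)+o(nh)}\,\mathrm d\mathbb P_A.\tag{16}$$

Tile $\Omega$ by closed cubes of side $1/\lceil1/h\rceil$. Those that meet $D_n$ are called *blocks*. For a block $b$, let $b^*$ be its $2h$-neighbourhood in the supremum norm. By (A.3), $f$ is constant on $b^*$ up to a uniform factor $1+o(1)$, and $\min_bn\mu(b)/\log n\to\infty$. There are thus at most $n$ blocks, and

$$\sum_be^{-cn\mu(b)}\to0\quad\text{for every }c>0.\tag{17}$$

**Lemma 3** *Let $H$ be bounded, almost everywhere continuous, and zero outside $[-1,1]^d$. For each $\varepsilon>0$ there are $c,C$ such that, for all $A$ and $b$,*

$$\mathbb P_A\Big(\sup_{x\in b}\Big|\frac1{nh^df(x)}\sum_iH\Big(\frac{x-X_i}h\Big)-\rho\int H(z)e^{\tau u_A(x-hz)}\,\mathrm dz\Big|>\varepsilon\Big)\le Ce^{-cn\mu(b)}.$$

*Proof* The second term is the mean of the first, up to $o(1)$. Cut $b$ into $k^d$ equal cubes. On each of them, bound the sum above and below by replacing $H$ with its supremum and infimum over the corresponding translates. Since $H$ is Riemann integrable, the means of the two normalized bounds differ by less than $\varepsilon/2$ for some fixed $k$. Each unnormalized bound is a Poisson sum of bounded terms, with variance at most $Cn\mu(b)$. Apply Bernstein's inequality to these $2k^d$ sums. □

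The next lemma shows that the number of competing sets plays no role at the scale $nh$.

**Lemma 4** *For every $\varepsilon>0$ and all events $\mathcal D_n$ depending on the point configuration,*

$$\mathbb P(Z_n\ge a,\mathcal D_n)\le e^{-nI(a)+o(nh)}\sup_A\Big\{e^{-(1-\varepsilon)n\mathcal E(A)}\,\mathbb P_A(\mathcal D_n,N=n)^{1/2}\Big\}.$$

*Proof* Under $\mathbb P_\emptyset$, given $N=n$, the points form a sample from $f$. Stirling's formula gives $\mathbb P_\emptyset(N=n)\ge cn^{-1/2}e^{-n\varphi(\tau)}$. By Markov's inequality,

$$\mathbb P(Z_n\ge a,\mathcal D_n)\le C\sqrt n\,e^{-nI(a)}\,\mathbb E_\emptyset\{e^{\tau M};\mathcal D_n,N=n\}.\tag{18}$$

*Step 1: discretization.* Cut each block into $k^d$ equal cells, with $k$ to be fixed below. Let $\mathcal A$ be the family of unions of cells, and let $\hat A\in\mathcal A$ be the union of the cells on which $\xi$ is everywhere positive. Let $\mathcal S_b$ be the event that $\xi$ takes both positive and nonpositive values on $b$. On a cell not contained in $\hat A$, the function $\xi_+$ is at most the oscillation of $\xi$ over that cell. Therefore $M\le T(\hat A)+Y$, where $Y=Y_0+\sum_bY_b$ and

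$$Y_0=\sum_iu_{\Omega\setminus D_n}(X_i),\qquad Y_b=\omega_k\{N(b^*)+n\mu(b)\}\,\mathbb I_{\mathcal S_b}.$$

Here $N(b^*)$ is the number of points in $b^*$. The constant $\omega_k$ is $1/k$ plus the integral over $z$ of the oscillation of $K$ on $z+[-1/k,1/k]^d$. By (A.1), $\omega_k\to0$ as $k\to\infty$.

By (16) and the Cauchy–Schwarz inequality, the expectation in (18) is at most

$$\sum_{A\in\mathcal A}e^{-n\mathcal E(A)+o(nh)}\,(\mathbb E_Ae^{2\tau Y})^{1/2}\,\mathbb P_A(\mathcal D_n,N=n)^{1/2}.\tag{19}$$

*Step 2: the discretization error.* We claim that, for a suitable $k$, uniformly in $A$,

$$\mathbb E_Ae^{2\tau Y}\le\exp\{\varepsilon n\mathcal E(A)+o(nh)\}.\tag{20}$$

Split the blocks into a bounded number of classes, so that the sets $b^*$ are disjoint within each class. Within a class the $Y_b$ are independent, and all the variables are nonnegative. Hölder's inequality gives

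$$\mathbb E_Ae^{2\tau Y}\le\mathbb E_Ae^{tY_0}\prod_b\mathbb E_Ae^{tY_b},$$

where $t$ depends only on $\tau$ and $d$. By (12) and (A.3),

$$\log\mathbb E_Ae^{tY_0}\le Cn\int u_{\Omega\setminus D_n}f=o(nh).$$

Put $\mathcal E_b(A)=\int_{b^*}W(u_A)f$, so that $\sum_b\mathcal E_b(A)\le C\mathcal E(A)$. Choose $\varepsilon_0>0$ with $\rho e^{\tau\varepsilon_0}<1<\rho e^{\tau(1-\varepsilon_0)}$. The functions $z\mapsto u_A(hz)$ are uniformly equicontinuous, because $K\in L^1$. Hence there is $\eta>0$ such that $\mathcal E_b(A)<\eta\mu(b)$ forces either $u_A\le\varepsilon_0$ on all of $b^*$, or $u_A\ge1-\varepsilon_0$ on all of $b^*$.

In either case, Lemma 3 with $H=K$ gives $\mathbb P_A(\mathcal S_b)\le Ce^{-cn\mu(b)}$. The constants $\eta,c,C$ do not depend on $k$. For large $k$, the Cauchy–Schwarz inequality then gives

$$\mathbb E_Ae^{tY_b}\le1+\mathbb P_A(\mathcal S_b)^{1/2}e^{C\omega_kn\mu(b)}\le1+Ce^{-cn\mu(b)/4}.$$

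If instead $\mathcal E_b(A)\ge\eta\mu(b)$, then

$$\mathbb E_Ae^{tY_b}\le e^{C\omega_kn\mu(b)}\le e^{C\omega_kn\mathcal E_b(A)/\eta}.$$

Multiplying these bounds and using (17), we obtain (20) for $k$ large enough. We now fix $k$.

*Step 3: summation.* Call a block *mixed* for $A\in\mathcal A$ if one of its cells touches another cell and exactly one of the two is contained in $A$. Since $K$ is bounded below on a ball, $u_A$ then lies in $[c,1-c]$ on a subset of $b^*$ of volume $ch^d$. Thus $\mathcal E_b(A)\ge c\mu(b)$ for each mixed block, with $c$ now depending on $k$.

The union of the blocks is connected. Hence $A$ is determined by its mixed blocks and its restrictions to them, except that two sets have no mixed block. By (17),

$$\sum_{A\in\mathcal A}e^{-\varepsilon n\mathcal E(A)/2}\le2\prod_b\big(1+2^{k^d}e^{-c\varepsilon n\mu(b)}\big)\le3.$$

Together with (18)–(20), this proves the lemma. □

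**Lemma 5** *Let $\gamma'\in\mathbb R$, and suppose that along a subsequence*

$$\mathbb P(Z_n\ge a,\mathcal D_n)\ge\exp\{-nI(a)-\gamma'nh+o(nh)\}.$$

*Then, along a further subsequence, there are sets $A_n\to A$ with $\mu(A)=p$ such that*

$$\operatorname{Per}(A)\le\lim\frac{\mathcal E(A_n)}h\le\gamma',\qquad \mathbb P_{A_n}(\mathcal D_n,N=n)\ge e^{-2nh(\gamma'-\operatorname{Per}(A)+o(1))}.$$

*Proof* Letting $\varepsilon$ tend to zero slowly in Lemma 4, we find sets $A_n$ with

$$(1-o(1))\,n\mathcal E(A_n)-\tfrac12\log\mathbb P_{A_n}(\mathcal D_n,N=n)\le nh(\gamma'+o(1)).$$

Both terms on the left are nonnegative. In particular, $\mathcal E(A_n)=O(h)$ and $\mathbb P_{A_n}(N=n)\ge e^{-o(n)}$. Under $\mathbb P_{A_n}$, the variable $N$ is Poisson with mean $n$ times the quantity (13). This forces $\mu(A_n)\to p$. The rest follows from Lemma 2(i). □

On the circle, sets of nearly minimal energy can be described at the scale of the bandwidth.

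**Lemma 6** *Assume* (A.4). *If $A_n\to y\in\mathcal O$ and $\mathcal E(A_n)/h\to\gamma$, then there are unions of arcs $y^n$, tending to $y$ in $\mathcal X_m$, such that $\|u_{A_n}-u_{y^n}\|_\infty\to0$.*

*Proof* Let $\chi_j$ be $f$ times a smooth cutoff, with values in $[0,1]$ and equal to one near $y_j$. The supports are disjoint and may be taken arbitrarily small. Put

$$R_{n,j}(x)=W(u_{A_n}(x))-\int\mathbb I_{A_n}(x+hz)L_{e_j}(z)\,\mathrm dz\ \ge0.$$

Since $m_{\pm1}=\pm s$, formula (15) gives

$$\int\Big(f-\sum_j\chi_j\Big)W(u_{A_n})+\sum_j\int\chi_jR_{n,j}=\mathcal E(A_n)-h\operatorname{Per}(y)+o(h)=o(h).\tag{21}$$

Let $x_n\to x$, and let $\psi$ be a weak-star limit point in $L^\infty(\mathbb R)$ of $z\mapsto\mathbb I_{A_n}(x_n+hz)$. Along the corresponding subsequence, $u_{A_n}(x_n+h\,\cdot)$ converges to $K*\psi$ locally uniformly, together with its derivative.

If $x$ is not an endpoint of $y$, choose the cutoffs to vanish near $x$. Then (21) gives $W(K*\psi)=0$, so $\psi$ is the constant $0$ or $1$. If $x=y_j$, then (21) gives equality in (14) for every translate of $\psi$. Since $K>0$ on $(-1,1)$, Lemma 1 shows that $\psi$ is $0$, or $1$, or the indicator of a half-line pointing in the direction $e_j$.

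Apply this to points with $u_{A_n}(x_n)=1/2$. They can accumulate only at an endpoint $y_j$, and there $hu_{A_n}'(x_n)\to e_jK(0)$. All crossings of the level $1/2$ near $y_j$ thus have the same direction, so there is at most one. There is at least one, since $u_{A_n}\to\mathbb I_y$ in $L^1$. Hence $y^n=\{u_{A_n}\ge1/2\}$ tends to $y$ in $\mathcal X_m$.

Now take any sequence $x_n$, and pass to subsequences. If $x_n$ is within $O(h)$ of an endpoint of $y^n$, then $A_n$ and $y^n$ have the same rescaled limit at $x_n$. If its distance to the endpoints, divided by $h$, tends to infinity, then $\psi$ is constant, because a half-line would produce a nearby crossing. By the definition of $y^n$, this constant is $\lim\mathbb I_{y^n}(x_n)$. In both cases $u_{A_n}(x_n)-u_{y^n}(x_n)\to0$. □

## 4 Proofs

*Proof of Theorem 1.* We use the following consistency property. If the sample is drawn from a density $g_n$, and $g_n\to g$ in $L^1$, then for each $\varepsilon>0$,

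$$\mathbb P(\|\hat f_n-g\|_1\ge\varepsilon)\le e^{-cn}.\tag{22}$$

Indeed, for a sample from $g$, we have $\mathbb E\|\hat f_n-g\|_1\to0$ whenever $h\to0$ and $nh^d\to\infty$ (Devroye 1983; the torus case follows by periodization). A coupling shows that replacing $g$ by $g_n$ as the sampled density changes this expectation by at most $\|g_n-g\|_1$. Changing one observation changes the norm by at most $2/n$, so the bounded differences inequality (McDiarmid 1989) gives (22).

*Lower bound.* Let $A$ be as in Lemma 2(ii), with $\mu(A)=p$. Then $u_A=\mathbb I_A$ outside a set of probability $O(h)$. Hence $\Lambda_A$ and its first two derivatives differ from those of $F(\cdot,p)$ by $O(h)$, locally uniformly. The solution of $\Lambda_A'(t)=a$ is thus $t_A=\tau+O(h)$. By (13) and Lemma 2(ii),

$$I_h(A)=\tau a-\Lambda_A(\tau)+O(h^2)=I(a)+h\operatorname{Per}(A)+o(h).$$

Let $\mathbb P^*$ be the law of a sample from the density proportional to $e^{t_Au_A}f$, and put $S=T(A)-na$. Then

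$$\mathrm d\mathbb P=e^{-nI_h(A)-t_AS}\,\mathrm d\mathbb P^*.\tag{23}$$

Under $\mathbb P^*$, the variable $S$ is a sum of $n$ independent, bounded, centred terms whose common variance tends to $q(1-q)$. The Berry–Esseen theorem gives $\mathbb P^*(0\le S\le C)\ge cn^{-1/2}$ for large $C$. The tilted density tends to $g_A$, so (22) applies. Since $nZ_n\ge T(A)$, we get

$$\mathbb P(Z_n\ge a,\ \|\hat f_n-g_A\|_1<\varepsilon)\ge\exp\{-nI(a)-nh\operatorname{Per}(A)+o(nh)\}.\tag{24}$$

By Lemma 2(iii), this extends to every $A$ with $\mu(A)=p$ and finite perimeter.

*Upper bound.* Let $\mathcal C\subset L^1(\Omega)$ be closed, and suppose that the hypothesis of Lemma 5 holds with $\mathcal D_n=\{\hat f_n\in\mathcal C\}$. We obtain $A_n\to A$ with $\mu(A)=p$, $\operatorname{Per}(A)\le\gamma'$ and $\mathbb P_{A_n}(\mathcal D_n\mid N=n)\ge e^{-o(n)}$. Under this conditional law, the points form a sample from a density that tends to $g_A$. By (22), $g_A\in\mathcal C$. Therefore

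$$\limsup_{n\to\infty}\frac{\log\mathbb P(Z_n\ge a,\hat f_n\in\mathcal C)+nI(a)}{nh}\le-\inf\{\operatorname{Per}(A):\mu(A)=p,\ g_A\in\mathcal C\}.\tag{25}$$

Taking $A$ optimal in (24) and $\mathcal C=L^1(\Omega)$ in (25) proves the expansion. After division by $\mathbb P(Z_n\ge a)$, these two bounds are the large deviation principle. The rate function is good because $\operatorname{Per}$ has compact sublevel sets. □

*Proof of Theorem 2.* Write $P_n=\mathbb P(Z_n\ge a)$. We first show that, given a large error, the zeros of $\xi$ are few and transversal. We then count them.

*Step 1: the conditional shape of $\xi$.* For $y\in\mathcal O_\delta$, put $\Psi_y=\rho K_h*e^{\tau u_y}-1$. If $y_j$ is the endpoint nearest to $x$, then

$$\Psi_y(x)=\Psi\big(e_j(x-y_j)/h\big),\qquad \Psi=\rho K*e^{\tau\bar K}-1.$$

The function $\Psi$ is nondecreasing, with Lipschitz derivative. It equals $\rho-1<0$ on $(-\infty,-2]$ and $\rho e^\tau-1>0$ on $[2,\infty)$. By the symmetry of $K$,

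$$\Psi(0)=\rho\,\frac{e^\tau-1}{\tau}-1=0,\qquad \Psi'(0)=\tau v.$$

Fix a small $\varepsilon>0$. Let $\mathcal G_n$ be the event that, for some $y^\circ\in\mathcal O_{\delta/2}$,

$$\Big\|\frac{\xi}{nf}-\Psi_{y^\circ}\Big\|_\infty<\varepsilon,\qquad \Big\|\frac{h\xi'}{nf}-h\Psi_{y^\circ}'\Big\|_\infty<\varepsilon.$$

We claim that, for some $c>0$,

$$\mathbb P(Z_n\ge a,\mathcal G_n^c)\le e^{-cnh}P_n.\tag{26}$$

Otherwise, by Theorem 1, Lemma 5 applies with $\gamma'=\gamma$. Along a subsequence it gives sets $A_n$ that satisfy the hypothesis of Lemma 6, with $\mathbb P_{A_n}(\mathcal G_n^c)\ge e^{-o(nh)}$. Take $y^\circ=y^n$ from Lemma 6, and apply Lemma 3 with $H=K$ and $H=K'$ on every block. This gives $\mathbb P_{A_n}(\mathcal G_n^c)\le Cne^{-cnh}$, a contradiction.

*Step 2: a counting formula.* Fix a small $\eta>0$ and put $w=\eta\sqrt{n/h}$, so that $w=o(n)$. For $\kappa\ge0$, define

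$$\mathcal N(\kappa)=\int_{\mathcal O_\delta}\mathbb I_{\{T(y)\ge na-\kappa\}}\prod_j\Big(\frac{n\tau vf(y_j)}{2wh}\,\mathbb I_{\{|\xi(y_j)|\le w\}}\Big)\,\mathrm dy.$$

In this step, the constants do not depend on $\varepsilon$, $\eta$ or $\delta$, provided that these are small.

Suppose that $\mathcal G_n$ holds, with $y^\circ\in\mathcal X_m$. At distance at least $C\varepsilon h$ from the endpoints of $y^\circ$, the function $\xi$ has the sign of $\Psi_{y^\circ}$, and $|\xi|\ge\varepsilon nf$. Within that distance of the $j$th endpoint,

$$e_j\xi'=(1+O(\varepsilon))\,n\tau vf/h\quad\text{almost everywhere}.$$

Hence $\{|\xi|\le w\}$ consists of $2m$ intervals $J_j$. Each has length at most $Cwh/n$, and $\xi$ maps it monotonically onto $[-w,w]$.

Let $\mathcal J\subset\mathcal O_\delta$ be the family of sets with one endpoint in each $J_j$, oriented like $y^\circ$. By a change of variables, the product in the definition of $\mathcal N$ has integral $1+O(\varepsilon)$ over $\mathcal J$. For $y\in\mathcal J$,

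$$0\le M-T(y)\le w\sum_j|J_j|\le C\eta^2.$$

Next, let $y\in\mathcal O_\delta\setminus\mathcal J$ have all its endpoints in $\bigcup J_j$. Each $J_j$ contains at most one of them, since they are uniformly separated. So $y$ disagrees with $\{\xi>0\}$ on a whole arc between two consecutive intervals $J_j$, and $T(y)\le M-cn$. On the other hand, $(\rho e^\tau-1)p=a$ gives $M\le n\{a+C(\delta+\varepsilon)\}$. For small $\delta$ and $\varepsilon$, such a set $y$ does not contribute to $\mathcal N(0)$.

On $\mathcal G_n$, we have therefore

$$(1-C\varepsilon)\,\mathcal N(0)\le\mathbb I_{\{Z_n\ge a\}}\le(1+C\varepsilon)\,\mathcal N(C\eta^2).$$

For large $n$, the bound $\mathcal N(0)\le n^C\mathbb I_{\{Z_n\ge a\}}$ holds everywhere. By (26) and $nh/\log n\to\infty$,

$$(1-C\varepsilon-o(1))\,\mathbb E\mathcal N(0)\le P_n\le(1+C\varepsilon+o(1))\,\mathbb E\mathcal N(C\eta^2).\tag{27}$$

*Step 3: localization.* Let $I^*=\min_{\mathcal O_\delta}I_h$ and

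$$\mathcal V_n=\{y\in\mathcal O_\delta:I_h(y)\le I^*+C_0(\log n)/n\}.$$

By (8), $I_h$ is uniformly Lipschitz, so the right side of (6) is at least $n^{-C}e^{-nI^*}$. By (23), $\mathbb P(T(y)\ge na-\kappa)\le Ce^{-nI_h(y)}$ for fixed $\kappa$. For large $C_0$, the contributions of $\mathcal O_\delta\setminus\mathcal V_n$ to $\mathbb E\mathcal N(\kappa)$ and to (6) are thus negligible compared with the right side of (6).

We have $I^*\le I(a)+\gamma h+O(h^2)$ and $(\log n)/n=o(h)$. By (8) and (9), uniformly on $\mathcal V_n$, we get $\mu(y)\to p$ and $\operatorname{Per}(y)\le\gamma+o(1)$. So the points of $\mathcal V_n$ approach $\mathcal O$, and they stay away from the boundary of $\mathcal O_\delta$. The first two derivatives of $I_h$ are uniformly bounded. Comparing $I_h(y)$ with its value at $y-c\nabla I_h(y)$, for a small constant $c$, gives

$$|\nabla I_h(y)|^2\le C\{I_h(y)-I^*\}\le C(\log n)/n,\qquad y\in\mathcal V_n.\tag{28}$$

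*Step 4: a local limit theorem.* Let $y\in\mathcal V_n$ depend on $n$. To prove estimates uniform on $\mathcal V_n$, we may assume that $y$ converges to some $y^\infty\in\mathcal O$. Define $t_y$, $\mathbb P^*$ and $S$ as in (23), with $A=y$. Then $t_y\to\tau$. Put $V_j=\sqrt{h/n}\,\xi(y_j)$.

Since $\partial u_y/\partial y_j=-e_jK_h(\cdot-y_j)$ and $\partial\mu(y)/\partial y_j=-e_jf(y_j)$, we have

$$\frac{\partial I_h}{\partial y_j}=\frac{e_jt_y}{n}\,\mathbb E^*\xi(y_j).$$

By (28), $\mathbb E^*V_j=O(\sqrt{h\log n})\to0$. The variance of $V_j$ tends to $vf(y_j^\infty)$, that of $S/\sqrt n$ tends to $q(1-q)$, and all covariances are $O(\sqrt h)$. The summands are $O((nh)^{-1/2})$. Hence $(S/\sqrt n,V)$ converges in law to a centred Gaussian vector with independent coordinates. Let $V^\infty$ denote the limit of $V$.

For a fixed vector $\beta$, the modulus of $\mathbb E^*e^{itS+i\beta\cdot V}$ is $|\mathbb E^*e^{i\Gamma}|^n$, where

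$$\Gamma=tu_y(X_1)+(nh)^{-1/2}\sum_j\beta_jK\big((X_1-y_j)/h\big).$$

For $|t|\le1/4$ and large $n$, we have $|\Gamma|\le1/2$ and $\operatorname{Var}^*\Gamma\ge ct^2-C/n$. The modulus is then at most $Ce^{-cnt^2}$.

For $1/4\le|t|\le t_1$, with $t_1$ fixed, consider the event $|X_1-y_1|\le h$, whose probability is at least $ch$. Given this event, $z=e_1(X_1-y_1)/h$ has density proportional to $e^{\tau\bar K(z)}(1+o(1))$, and $\Gamma=t\bar K(z)+o(1)$. As $\bar K$ is continuous and strictly increasing on $[-1,1]$, the conditional mean of $e^{i\Gamma}$ has modulus at most $1-c$. Thus $|\mathbb E^*e^{i\Gamma}|^n\le e^{-cnh}=o(n^{-1/2})$.

By Fourier inversion and dominated convergence,

$$\sqrt{2\pi nq(1-q)}\;\mathbb E^*\{\omega(S)e^{i\beta\cdot V}\}\to\mathbb Ee^{i\beta\cdot V^\infty}\int\omega\tag{29}$$

for every continuous integrable $\omega$ whose Fourier transform has compact support. Following Breiman (1968, Chap. 10), fix such a function $\omega_0>0$ and apply (29) to the functions $\omega_0(x)e^{i\alpha x}$. By Lévy's continuity theorem, the finite measures $\sqrt{2\pi nq(1-q)}\,\omega_0(x)\,\mathbb P^*(S\in\mathrm dx,V\in\cdot)$ converge weakly to $\omega_0(x)\,\mathrm dx\otimes\mathbb P(V^\infty\in\cdot)$.

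The Berry–Esseen theorem gives $\sup_x\mathbb P^*(x\le S\le x+1)\le Cn^{-1/2}$, which controls the contribution of large $S$ in (23). Consequently, uniformly on $\mathcal V_n$,

$$\mathbb P\Big(T(y)\ge na-\kappa,\ \max_j|\xi(y_j)|\le w\Big)=\frac{e^{-nI_h(y)+\tau\kappa}\,[1+o(1)]}{\tau\sqrt{2\pi nq(1-q)}}\prod_j\Big\{2\Phi\Big(\frac{\eta}{\sqrt{vf(y_j)}}\Big)-1\Big\}.$$

In $\mathbb E\mathcal N(\kappa)$, each endpoint thus contributes the factor

$$\frac{n\tau vf(y_j)}{2wh}\cdot\frac{2\eta\,(1+O(\eta^2))}{\sqrt{2\pi vf(y_j)}}=(1+O(\eta^2))\Big(\frac{\tau^2vnf(y_j)}{2\pi h}\Big)^{1/2}.$$

Hence $\mathbb E\mathcal N(\kappa)$ is the right side of (6) multiplied by $e^{\tau\kappa}(1+O(\eta^2))$. Insert this in (27), let $n\to\infty$, and then let $\eta$ and $\varepsilon$ tend to zero. This proves (6). □

*Proof of Theorem 3.* Fix $0<\alpha<\min(\beta,1/2,1/d)$ and a set $A$ with smooth boundary and $\mu(A)=p$. Let $\mathbb P^*$ be the law of a sample from the density that is a constant multiple of $f$ on $A$ and on its complement, and that gives $A$ the mass $q-n^{-\alpha}$. Since $h=o(n^{-\alpha})$, Chebyshev's inequality shows that, with $\mathbb P^*$-probability tending to one,

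$$\frac{T(A)}n\ge a-2n^{-\alpha},\qquad \log\frac{\mathrm d\mathbb P^*}{\mathrm d\mathbb P}\le nI(a)-\frac\tau2n^{1-\alpha}.\tag{30}$$

Place at least $ch^{-d}$ disjoint cubes of side $3h$ in $A$. Each is free of observations with probability at least $e^{-Cnh^d}=n^{-o(1)}$. These events are negatively correlated, so the number of empty cubes has variance at most its mean. The estimator vanishes on the central cube of side $h$ of each empty cube. Thus $\mu(A\cap\{\hat f_n=0\})\ge n^{-o(1)}$ with $\mathbb P^*$-probability tending to one.

Since $Z_n\ge T(A)/n+\mu(A\cap\{\hat f_n=0\})$, the first bound in (30) gives $\mathbb P^*(Z_n\ge a)\to1$. The second then gives

$$\mathbb P(Z_n\ge a)\ge\tfrac12\exp\{-nI(a)+\tau n^{1-\alpha}/2\},$$

which proves the theorem because $\alpha<\beta$. □

## References

Alberti, G., Bellettini, G. (1998). A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies. *European Journal of Applied Mathematics, 9*, 261–284.

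Alberti, G., Bellettini, G., Cassandro, M., Presutti, E. (1996). Surface tension in Ising systems with Kac potentials. *Journal of Statistical Physics, 82*, 743–796.

Ambrosio, L., Fusco, N., Pallara, D. (2000). *Functions of bounded variation and free discontinuity problems*. Oxford: Oxford University Press.

Bahadur, R., Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics, 31*, 1015–1027.

Beirlant, J., Devroye, L., Györfi, L., Vajda, I. (2001). Large deviations of divergence measures on partitions. *Journal of Statistical Planning and Inference, 93*, 1–16.

Bodineau, T., Ioffe, D., Velenik, Y. (2000). Rigorous probabilistic analysis of equilibrium crystal shapes. *Journal of Mathematical Physics, 41*, 1033–1098.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae, 30*, 207–216.

Breiman, L. (1968). *Probability*. Reading: Addison-Wesley.

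Carlen, E. A., Kerce, C. (2001). On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calculus of Variations and Partial Differential Equations, 13*, 1–18.

Chaganty, N. R., Sethuraman, J. (1993). Strong large deviation and local limit theorems. *Annals of Probability, 21*, 1671–1690.

Chambolle, A., Giacomini, A., Lussardi, L. (2010). Continuous limits of discrete perimeters. *ESAIM: Mathematical Modelling and Numerical Analysis, 44*, 207–230.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics, 11*, 896–904.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial structures and their applications* (pp. 69–87). New York: Gordon and Breach.

Gao, F. (2008). Moderate deviations and law of the iterated logarithm in $L_1(\mathbb R^d)$ for kernel density estimators. *Stochastic Processes and their Applications, 118*, 452–473.

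Giné, E., Mason, D. M., Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. *Annals of Probability, 31*, 719–768.

Howards, H., Hutchings, M., Morgan, F. (1999). The isoperimetric problem on surfaces. *American Mathematical Monthly, 106*, 430–439.

Joutard, C. (2006). Sharp large deviations in nonparametric estimation. *Journal of Nonparametric Statistics, 18*, 293–306.

Joutard, C. (2013). Strong large deviations for arbitrary sequences of random variables. *Annals of the Institute of Statistical Mathematics, 65*, 49–67.

Kac, M. (1943). On the average number of real roots of a random algebraic equation. *Bulletin of the American Mathematical Society, 49*, 314–320.

Lei, L., Wu, L., Xie, B. (2003). Large deviations and deviation inequality for kernel density estimator in $L_1(\mathbb R^d)$-distance. In *Development of modern statistics and related topics* (pp. 89–97). Singapore: World Scientific.

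Louani, D. (2000). Large deviations for the $L_1$-distance in kernel density estimation. *Journal of Statistical Planning and Inference, 90*, 177–182.

Lussardi, L., Magni, A. (2013). Γ-limits of convolution functionals. *ESAIM: Control, Optimisation and Calculus of Variations, 19*, 486–515.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics, 1989* (pp. 148–188). Cambridge: Cambridge University Press.

Rabinowitz, D., Siegmund, D. (1997). The approximate distribution of the maximum of a smoothed Poisson random field. *Statistica Sinica, 7*, 167–180.
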